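\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\CoP}{\mathcal{COP}}
\newcommand{\SDD}{\mathrm{SDD}}
\newcommand{\Diag}{\mathrm{Diag}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\seg}{seg}
\DeclareMathOperator{\interior}{int}

\title{Convergence of inner approximations to the completely positive cone
via rounding and averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gouveia, Pong and Saee attached a second-order cone approximation of a
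completely positive program to each graph drawn in the standard simplex. They
proved, using set convergence, epi-convergence and conic duality, that these
approximations converge as the edges become dense. In this paper, we give a
short elementary proof of their theorem. We round a completely positive
factorization to the graph, carry the error over to the next rounding, and
average the results. The errors telescope, and this shows that the
approximating cone contains every matrix that is not too close to the boundary
of the completely positive cone. The argument needs neither nested graphs nor
independent constraints, and it gives an explicit error bound of the best
possible order.
\end{abstract}

\section{Introduction}

Many hard quadratic and combinatorial problems can be rewritten as completely
positive programs, that is, in the form
\begin{equation}\label{P}
\begin{array}{rl}
v_p:=\min & \tr(CX)\\
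\text{s.t.} & \tr(A_iX)=b_i,\quad i=1,\dots,m,\\
& X\in\CP^n.
\end{array}
\end{equation}
Here $C,A_1,\dots,A_m$ lie in the space $\cS^n$ of symmetric $n\times n$
matrices, and $\CP^n$ consists of the finite sums of matrices $xx^T$ with
$x\in\R^n_+$. Upper bounds on $v_p$ are obtained by allowing only those $x$
whose directions lie in a chosen subset of the simplex
$\Delta^n:=\{x\in\R^n_+:\sum_i x_i=1\}$.

A finite subset leads to a linear program. Bundfuss and D\"ur \cite{BD} used
the vertices of simplicial partitions and proved a convergence theorem for
copositive programs. Y\i ld\i r\i m \cite{Yil} used rational grids. He showed
that the resulting nested cones cover the interior of $\CP^n$ (see also
\cite[Theorem~2.3]{BLP}), and that the bounds converge under primal and dual
regularity. Gouveia, Pong and Saee \cite{GPS} observed that a finite union of
segments leads to a second-order cone program. Their main result
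\cite[Theorem~5]{GPS} gives convergence of values and of solutions when the
segments fill up the simplex. They prove it by subdividing the segments and
returning to the polyhedral case \cite[Theorem~4]{GPS}. That case rests on
strong duality and on results about convergence of sets and epi-convergence,
namely Theorems~2.39, 4.10, 4.32, 7.31 and Proposition~7.4 of \cite{RW}.

The difficulty is that moving the vectors $x$ to nearby allowed points destroys
the equality constraints. The shortest earlier remedy that we know is the
standard argument for nested hierarchies, which has three steps. One shows that
the union of the cones is dense in $\CP^n$. One deduces that it covers the
interior, by separation or by the theorem that a convex set and its closure
have the same relative interior \cite[Theorem~6.3]{Roc}. Finally, one moves an
optimal solution towards a strictly feasible point and takes two successive
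limits, in the level of the hierarchy and in the step length; see
\cite[Appendix~A]{BO} for an instance of this last step.

In this paper, we replace the first two steps by one telescoping sum
(Lemma~\ref{lem}). It applies to a single cone and tells us which step length
to take, so one convex combination finishes the proof. No dual cone, separation
theorem, theory of relative interiors or limit of sets is involved. The only
result that we quote is that, in finite dimensions, the convex hull of a compact
set is compact \cite[Theorem~17.2]{Roc}, and it serves only to check that the
cones are closed.

The devices we use are classical. The telescoping average comes from
R\aa dstr\"om's proof of the cancellation law for convex sets
\cite[Lemma~1]{Rad}, and carrying rounding errors forward is known in signal
processing as error diffusion. Bounding the solutions by a strictly feasible
dual point is also done in \cite{GPS}. Error bounds in terms of a mesh size are
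familiar in semi-infinite programming \cite{Still}. Our contribution is the
short proof that results from combining these ideas.

Section~\ref{sec:not} fixes notation and hypotheses. Section~\ref{sec:cones}
describes the cones and proves the lemma, from which the convergence theorem is
deduced in Section~\ref{sec:conv}.

\subsection{Notation and standing assumptions}\label{sec:not}

For vectors and matrices alike, $\|\cdot\|$ is the sum of the absolute values
of all entries, and ``$\ge0$'' is meant entrywise. Let $E$ be the all-ones
matrix. Then
\[
\|xz^T\|=\|x\|\,\|z\|,\qquad\text{and}\qquad \|X\|=\tr(EX)\ \text{ if } X\ge0.
\]
The copositive cone $\CoP^n$ is the set of $Y\in\cS^n$ with $x^TYx\ge0$ for
all $x\ge0$. Directly from the definitions, $\tr(YX)\ge0$ for $Y\in\CoP^n$ and
$X\in\CP^n$.

We assume primal and dual strict feasibility:
\begin{enumerate}[{\bf H}1.]
\item Problem \eqref{P} has a feasible point $\bar X\in\interior\CP^n$.
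\item For some $\bar y\in\R^m$, we have
$\bar Y:=C-\sum_{i}\bar y_iA_i\in\interior\CoP^n$.
\end{enumerate}
Both are hypotheses of \cite[Theorems~4 and~5]{GPS}. It is also assumed there
that the $A_i$ are linearly independent, which we do not need. We fix $r>0$ and
$\epsilon>0$ such that
\begin{equation}\label{slater}
\bar X+D\in\CP^n\ \text{ for all $D\in\cS^n$ with }\|D\|\le r,
\qquad \bar Y-\epsilon E\in\CoP^n.
\end{equation}

\section{Scaled diagonally dominant cones and rounding}\label{sec:cones}

We begin with the cones of \cite[Section~2.1]{GPS}.

\begin{definition}
An \emph{embedded graph} $(G,U)$ consists of a graph $G$ on $\{1,\dots,t\}$,
with edge set $\mathcal E\neq\emptyset$, and a $t\times n$ matrix $U$ whose rows
$u_1,\dots,u_t$ lie in $\Delta^n$. Let $\SDD^G_+$ be the set of matrices
$Y\ge0$ of the form $\sum_{\{i,j\}\in\mathcal E}Y^{ij}$, where $Y^{ij}\in\cS^t$
is positive semidefinite and vanishes outside the principal submatrix indexed
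by $i$ and $j$. Put
\[
\SDD^G_+(U):=\{U^TYU:\ Y\in\SDD^G_+\},\qquad
\seg(G,U):=\bigcup_{\{i,j\}\in\mathcal E}[u_i,u_j],
\]
where $[u_i,u_j]$ is the segment joining $u_i$ and $u_j$.
\end{definition}

The shape of $\seg(G,U)$ will play no role, so we allow any compact set.

\begin{definition}
For a nonempty compact set $\Omega\subseteq\Delta^n$, let $\K(\Omega)$ be the
convex cone generated by the matrices $zz^T$ with $z\in\Omega$, and let
\[
\delta(\Omega):=\max_{x\in\Delta^n}\min_{z\in\Omega}\|x-z\|.
\]
\end{definition}

Clearly $\K(\Omega)\subseteq\K(\Delta^n)=\CP^n$. For embedded graphs, the next
two facts are in \cite[Theorems~2 and~3]{GPS}; we prove them so that nothing
below depends on that paper.

\begin{proposition}\label{prop}
Let $\Omega$ and $(G,U)$ be as above. Then:
\begin{enumerate}[{\rm(i)}]
\item $\K(\Omega)$ is closed. In particular, $\CP^n$ is closed.
\item $\SDD^G_+(U)=\K(\seg(G,U))$.
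\end{enumerate}
\end{proposition}

\begin{proof}
For $\lambda_\ell\ge0$ and $z_\ell\in\Delta^n$ we have
$\|\sum_\ell\lambda_\ell z_\ell z_\ell^T\|=\sum_\ell\lambda_\ell$. So for each
$\rho>0$, the set $\{X\in\K(\Omega):\|X\|\le\rho\}$ is the convex hull of the
compact set $\{0\}\cup\{\rho zz^T:z\in\Omega\}$, and is therefore compact. This
gives (i).

For (ii), let $Y=\sum Y^{ij}\in\SDD^G_+$. The $(i,j)$ entry of $Y^{ij}$ is that
of $Y$, so $Y^{ij}\ge0$. A nonnegative positive semidefinite $2\times2$ matrix
is either diagonal or of the form
\[
\begin{bmatrix}\alpha&\beta\\ \beta&\gamma\end{bmatrix}
=\frac1\alpha\begin{bmatrix}\alpha\\ \beta\end{bmatrix}
\begin{bmatrix}\alpha\\ \beta\end{bmatrix}^T
+\begin{bmatrix}0&0\\0&\gamma-\beta^2/\alpha\end{bmatrix},
\qquad \alpha,\beta>0,\quad \gamma\ge\beta^2/\alpha .
\]
Hence $Y$ is a sum of matrices $ww^T$, with each $w\ge0$ supported within an
edge. Conversely, all such sums lie in $\SDD^G_+$. The corresponding vectors
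$U^Tw=w_iu_i+w_ju_j$ are exactly the nonnegative multiples of the points of
$\seg(G,U)$, and (ii) follows.
\end{proof}

\subsection{A membership criterion}

The following lemma is the key step.

\begin{lemma}\label{lem}
If $\CP^n$ contains the closed ball in $\cS^n$ with center $W$ and radius
$2\delta(\Omega)\|W\|$, then $W\in\K(\Omega)$.
\end{lemma}

\begin{proof}
Write any $X\in\CP^n$ as $\sum_\ell\lambda_\ell x_\ell x_\ell^T$ with
$\lambda_\ell\ge0$ and $x_\ell\in\Delta^n$. Replacing each $x_\ell$ by a nearest
point $z_\ell\in\Omega$ gives a matrix $Z\in\K(\Omega)$, which we call a
\emph{rounding} of $X$. Since $xx^T-zz^T=x(x-z)^T+(x-z)z^T$, we have
\begin{equation}\label{round}
\|X-Z\|\le2\delta(\Omega)\|X\|,\qquad
\tr(EZ)=\sum_\ell\lambda_\ell=\tr(EX).
\end{equation}

Start with $X_1:=W$. Given $X_j\in\CP^n$ with $\|X_j\|=\|W\|$, take a rounding
$Z_j$ of $X_j$ and carry the error forward:
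\[
X_{j+1}:=W+(X_j-Z_j).
\]
The inequality in \eqref{round} puts $X_{j+1}$ in the given ball, hence in
$\CP^n$. The equality then gives $\|X_{j+1}\|=\tr(EX_{j+1})=\|W\|$, so the
recursion continues indefinitely. Averaging,
\[
\frac1N\sum_{j=1}^NZ_j=W+\frac{X_1-X_{N+1}}{N}\longrightarrow W
\qquad(N\to\infty).
\]
The left side lies in the closed convex cone $\K(\Omega)$, and so does its
limit.
\end{proof}

\section{Convergence of the inner approximation schemes}\label{sec:conv}

For a nonempty compact set $\Omega\subseteq\Delta^n$, consider
\begin{equation}\label{PO}
\begin{array}{rl}
v(\Omega):=\min & \tr(CX)\\
\text{s.t.} & \tr(A_iX)=b_i,\quad i=1,\dots,m,\\
& X\in\K(\Omega).
\end{array}
\end{equation}
By Proposition~\ref{prop}(ii), the choice $\Omega=\seg(G,U)$ gives the program
over $\SDD^G_+(U)$ studied in \cite{GPS}, whose value is written $v_p(G,U)$.

We will work inside the closed convex set
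\[
\cL:=\{X\text{ feasible for \eqref{P}}:\ \tr(CX)\le\tr(C\bar X)\},
\]
which contains $\bar X$. By \eqref{slater}, every $X\in\cL$ satisfies
\[
\epsilon\|X\|=\epsilon\tr(EX)\le\tr(\bar YX)=\tr(CX)-b^T\bar y
\le\tr(C\bar X)-b^T\bar y.
\]
Thus $\|X\|\le M:=(\tr(C\bar X)-b^T\bar y)/\epsilon$ on $\cL$. It follows that
$\cL$ is compact and that \eqref{P} has a solution $X^*\in\cL$. We first treat a
single set $\Omega$.

\begin{theorem}\label{thm:bound}
If $\theta:=2M\delta(\Omega)/r\le1$, then the solutions of \eqref{PO} form a
nonempty subset of $\cL$, and
\begin{equation}\label{bound}
0\le v(\Omega)-v_p\le\theta\,\bigl(\tr(C\bar X)-v_p\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $W:=(1-\theta)X^*+\theta\bar X\in\cL$. For $D\in\cS^n$ with $\|D\|\le r$,
\[
W+\theta D=(1-\theta)X^*+\theta(\bar X+D)\in\CP^n.
\]
Since $\theta r=2\delta(\Omega)M\ge2\delta(\Omega)\|W\|$, Lemma~\ref{lem} gives
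$W\in\K(\Omega)$. So the compact set $\cL\cap\K(\Omega)$ is nonempty. It consists
of all feasible points of \eqref{PO} with cost at most $\tr(C\bar X)$. Hence
\eqref{PO} has solutions, and they all lie in $\cL$. Finally,
$v_p\le v(\Omega)\le\tr(CW)$, which is \eqref{bound}.
\end{proof}

We now obtain \cite[Theorem~5]{GPS}. That result is stated for ``positively
enlarging'' sequences, in which the sets $\seg(G^k,U^k)$ increase, each $U^k$
has at least $n$ rows, and no vertex is isolated. These conditions are not
needed. As all norms on $\R^n$ are equivalent, our choice of norm does not
affect the statement.

\begin{theorem}\label{thm:main}
Assume {\bf H}1 and {\bf H}2. Let $\{(G^k,U^k)\}$ be any sequence of embedded
graphs such that the sets $\Omega_k:=\seg(G^k,U^k)$ satisfy
$\delta(\Omega_k)\to0$. Then:
\begin{enumerate}[{\rm(i)}]
\item The values $v_p(G^k,U^k)$ are eventually finite, and they converge to
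$v_p$.
\item For all large $k$, problem \eqref{PO} with $\Omega=\Omega_k$ has
solutions, and they all have norm at most $M$.
\item If a solution $X^k$ is chosen for every $k$ for which one exists, then
each accumulation point of $\{X^k\}$ solves \eqref{P}.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:bound} applies to $\Omega_k$ for all large $k$, with
$\theta\to0$. This gives (i) and (ii). It also gives $X^k\in\cL$ for large $k$
and $\tr(CX^k)\to v_p$. Since $\cL$ is closed, an accumulation point is feasible
for \eqref{P} and has cost $v_p$, which is (iii).
\end{proof}

The same proof applies when $\Omega_k$ is the set of rows of $U^k$. Then
$\K(\Omega_k)$ is the polyhedral cone denoted $\Diag^n_+(U^k)$ in \cite{GPS},
and we recover \cite[Theorem~4]{GPS} as well.

We close by showing that the linear dependence on $\delta(\Omega)$ in
\eqref{bound} cannot be improved in general.

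\begin{example}
Let $n=2$ and $C=\left[\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right]$, with
the single constraint $\tr(EX)=1$. Our assumptions hold with
$\bar X=\frac16\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$ and
$\bar y=-1$. The feasible points of \eqref{PO} are the convex combinations of
the $zz^T$ with $z\in\Omega$, and $z^TCz=1-z_1^2$ on $\Delta^2$. In particular
$v_p=0$. For $0<h<1$, let $\Omega$ be the single edge joining $(1-h,h)$ to
$(0,1)$. Then $\delta(\Omega)=2h$, and
\[
v(\Omega)-v_p=2h-h^2\ge\tfrac12\delta(\Omega).
\]
\end{example}

\begin{thebibliography}{9}

\bibitem{BO}
B.~Bekker and F.~M. de Oliveira Filho.
On the convergence of the $k$-point bound for topological packing graphs.
arXiv:2306.02725, 2023.

\bibitem{BD}
S.~Bundfuss and M.~D\"ur.
An adaptive linear approximation algorithm for copositive programs.
\emph{SIAM J. Optim.}, 20:30--53, 2009.

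\bibitem{BLP}
S.~Burgdorf, M.~Laurent and T.~Piovesan.
On the closure of the completely positive semidefinite cone and linear
approximations to quantum colorings.
arXiv:1502.02842, 2015.

\bibitem{GPS}
J.~Gouveia, T.~K. Pong and M.~Saee.
Inner approximating the completely positive cone via the cone of scaled
diagonally dominant matrices.
arXiv:1807.00379, 2018. Numbering follows the revised arXiv version.

\bibitem{Rad}
H.~R\aa dstr\"om.
An embedding theorem for spaces of convex sets.
\emph{Proc. Amer. Math. Soc.}, 3:165--169, 1952.

\bibitem{Roc}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{RW}
R.~T. Rockafellar and R.~J-B Wets.
\emph{Variational Analysis}.
Springer, 1998.

\bibitem{Still}
G.~Still.
Discretization in semi-infinite programming: the rate of convergence.
\emph{Math. Program.}, 91:53--69, 2001.

\bibitem{Yil}
E.~A. Y\i ld\i r\i m.
On the accuracy of uniform polyhedral approximations of the copositive cone.
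\emph{Optim. Methods Softw.}, 27:155--173, 2012.

\end{thebibliography}

\end{document}
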